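\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Proof}{\noindent{\em Proof. }}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\cI}{\mathcal I}

\begin{document}

\title{The exact efficiency bound for spot volatility estimation\\ in the presence of unspecified microstructure noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the spot volatility can be recovered when the microstructure noise follows no model. The noise is only assumed to be non-anticipative and of size at most $\eps$, as is the error of a mid-quote when the efficient price lies inside the bid-ask spread. We prove that the optimal error is of order $\eps^{1/3}$ and find the exact constant. Specifically, the shortest confidence interval that misses $\sigma^2(t)$ on each side with probability at most $\alpha$ has asymptotic half-length
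$$\sigma(t)\Big(\tfrac{6}{\pi}\,z_\alpha^2\,\gamma(t)\sqrt{1-\rho^2}\;\eps\Big)^{1/3},$$
where $\gamma$ is the diffusion coefficient of $\sigma^2$, $\rho$ is the leverage correlation and $z_\alpha$ is the Normal quantile. If the noise is bounded only in local $L^q$ mean, $\pi^2$ is replaced by the least Fisher information of a law with unit $q$-th moment. The lower bound holds in every smooth one-factor model, even with known parameters. It is attained by a new, feasible, nonlinear estimator that needs no parametric model. Finally, we prove that the Fourier estimator of Malliavin and Mancino reaches the optimal rate without any bias correction.
\end{abstract}

\section{Introduction}

Estimating the instantaneous (or spot) volatility from high-frequency data requires separating the efficient price from microstructure noise, see \cite{ASJ}. The asymptotic theory of this problem rests on a model for the noise, most often an i.i.d.\ sequence independent of the price. Empirically, however, the noise is serially dependent and correlated with the efficient price \cite{HL}. Information on its size is easier to defend: the efficient price is commonly taken to lie between the bid and the ask, and the mean square pricing error is a standard measure of market quality \cite{Has}. In this paper we find out exactly what can be learned about the spot volatility from the size of the noise alone.

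The question comes from the work of Mancino, Mariotti and Toscano \cite{MMT} on the Fourier estimator of \cite{MM}. Competing methods estimate the contribution of the noise and subtract it \cite{ZuBo,FW}. The Fourier method simply discards high frequencies, and it performs well in simulations under very different noise mechanisms \cite{Plos}. The thesis of \cite{MMT} is that this robustness is compatible with efficiency. Their theory, however, assumes i.i.d.\ noise, under which the uncorrected estimator has an avoidable bias (see Remark \ref{iid}). The natural benchmark for a method that does not model the noise is the best accuracy available without a noise model.

Several papers have studied optimality under independent additive noise, see, e.g., \cite{Reiss,HMS}. Others allow for rounding \cite{DJ}, moving-average dependence \cite{DX} or one-sided errors \cite{BJR}. Each of these results exploits the structure assumed. Without structure, the closest work is in robust statistics. Our criterion is that of Huber \cite{Hu68}, studied over shrinking neighborhoods by Rieder \cite{Rieder}. Matching a worst-case bias and a variance against a pair of hardest alternatives is the principle of \cite{Donoho,AK}. Exact minimax risks under norm-bounded perturbations are obtained in \cite{CD} for location and linear regression. In finance, it is known that processes with very different volatilities can fit inside the same spread \cite{GRS}. To our knowledge, neither the minimax rate nor the constant was known for the spot volatility.

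In this paper we first prove a lower bound. No estimator can make the probabilities of over- and under-estimating $\sigma^2(t)$ by more than $x\,r_\eps(t)$ both asymptotically smaller than $1-\Phi(x^{3/2})$, where $r_\eps(t)$ is an explicit multiple of $\eps^{1/3}$. The proof couples two prices with different volatilities, keeping their difference small with a drift of least energy.

Secondly, we construct an estimator that attains this bound. It tracks the observed price with a nonlinear filter and reads the volatility from the tracking error. Its tuning parameters are selected from the data, given $\eps$, and it is asymptotically Normal up to a bias with a known bound.

Finally, we show that the Fourier estimator, in its original form, attains the rate $\eps^{1/3}$ even against noise that anticipates the future. At the level of rates, the thesis of \cite{MMT} therefore holds in this setting.

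Section \ref{setting} sets out the assumptions. The lower bound is stated in Section \ref{lower}, the efficient estimator in Section \ref{upper}, and the result on the Fourier estimator in Section \ref{fourier}. Section \ref{concl} draws conclusions. The theorems are proved in Appendix A, with the help of four lemmas collected in Appendix B.

\section{Spot volatility estimation with unspecified noise}
\label{setting}

We work on $[0,2\pi]$, on a filtered probability space satisfying the usual conditions and carrying a two-dimensional Brownian motion $(W,B)$. The model for the efficient price is that of \cite{MMT}, without moment conditions.

\medskip
(A.I) The log-price satisfies $dp(s)=\sigma(s)\,dW_s+b(s)\,ds$.

(A.II) For a constant $\rho\in(-1,1)$, with $\bar\rho:=\sqrt{1-\rho^2}$,
$$d\sigma^2(s)=\gamma(s)\,(\rho\,dW_s+\bar\rho\,dB_s)+b_v(s)\,ds.$$

(A.III) The processes $\sigma,\gamma,b,b_v$ are adapted and continuous, and $\sigma,\gamma$ are positive.
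\medskip

For the lower bound only, we add the following.

\medskip
(A.IV) The coefficients $b,\gamma,b_v$ are given $C^2$ functions of $\sigma^2\in(0,\infty)$, with $\gamma(\cdot)>0$.
\medskip

This covers the two models simulated in \cite{MMT}, namely the SV1F model and the Heston model under the Feller condition.

Let $\varphi(s)$ be the last point, not after $s$, of a deterministic grid $0=t_0<\dots<t_n=2\pi$ with mesh $\Delta$. A continuous record, with $\varphi(s)=s$ and $\Delta=0$, is also allowed. We observe
$$\widetilde p(s)=p(\varphi(s))+\eta(s),\qquad \eta(s)=\eta(\varphi(s)).$$
Fix $q\in[2,\infty]$. The only assumption on the noise is:

\medskip
(N$_q$) The process $\eta$ is progressively measurable and, for every interval $J\subset[0,2\pi]$ of length $\eps$,
\begin{equation}\label{size}
\Big(\frac1\eps\int_J|\eta(s)|^q\,ds\Big)^{1/q}\le\eps .
\end{equation}
For $q=\infty$ this means that $|\eta(s)|\le\eps$ for all $s$.
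\medskip

Thus the noise may depend in any way on the past and present of the price, the volatility and other random inputs. It need not be centered, stationary or mixing. All limits are taken as $\eps\to0$, with
$$\Delta=O(\eps^{7/4}).$$
This includes the case $\Delta\asymp1/n$, $\eps\asymp n^{-1/2}$ of a fixed noise-to-signal ratio, which is the design of the simulations in \cite{MMT}.

For a probability density $m$, let $\cI(m):=4\int((\sqrt m)')^2$ be its Fisher information, and set
$$J_q:=\inf\big\{\cI(m)^{1/2}:\ \|z\|_{L^q(m(z)dz)}\le1\big\}.$$
Then $J_2=1$, attained by the Gaussian density, and $J_\infty=\pi$, attained by $\cos^2(\pi z/2)$ on $[-1,1]$. Least informative densities of this kind go back to \cite{Hu64,Bickel}. Define
\begin{equation}\label{r}
r_\eps(t):=\sigma(t)\Big(\frac{6\,\bar\rho\,\gamma(t)\,\eps}{J_q}\Big)^{1/3}.
\end{equation}

Fix $t\in(0,2\pi)$. An estimator $T$ is a measurable, possibly randomized, function of $\widetilde p$. For $x>0$, its risk is
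$$\mathcal R_\eps(T,x):=\sup_\eta\,\max\Big\{P\big(T-\sigma^2(t)>x\,r_\eps(t)\big),\ P\big(T-\sigma^2(t)<-x\,r_\eps(t)\big)\Big\}.$$
The model for the efficient price is held fixed. The supremum is over all noises satisfying (N$_q$), defined on any filtered space that carries a copy of this model.

\section{Efficiency bound in the presence of unspecified noise}
\label{lower}

In this section we bound the risk of all estimators from below. We write $\Phi$ for the standard Normal distribution function.

\begin{Theorem}\label{LB}
Under the assumptions (A.I)--(A.IV), for every $q\in[2,\infty]$, every $x>0$ and every family of estimators $T_\eps$, which may depend on the model,
$$\liminf_{\eps\to0}\ \mathcal R_\eps(T_\eps,x)\ \ge\ 1-\Phi(x^{3/2}).$$
\end{Theorem}

\begin{Remark}{\sl (Convergence Rate)}\rm\par\noindent
The exponent has a simple explanation. An estimator based on price moves of size $c$ can be biased by $\eps/c$. A window of length $h$ contains about $h/c^2$ such moves, and the volatility changes by $\sqrt h$ over it. The total error $\eps/c+c/\sqrt h+\sqrt h$ is smallest for $c\asymp h\asymp\eps^{2/3}$.

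With a fixed noise-to-signal ratio, the optimal rate is thus $n^{1/6}$, against $n^{1/4}$ without noise. Moreover, adding independent i.i.d.\ errors to the observations is a randomization, so the lower bound persists. Hence the usual rate $n^{1/8}$ is out of reach as soon as the noise has an unspecified component of size $\eps\gg n^{-3/8}$.
\end{Remark}

\section{Asymptotic Normality of an efficient estimator}
\label{upper}

In this section we construct an estimator that attains the bound. It depends only on the observations and on $(t,\eps,q,x)$. Put
$$\delta:=\eps^{1/3},\quad \ell:=\log(1/\eps),\quad H:=\eps\lceil\ell/\delta\rceil,\quad \tau:=t-H,\quad I:=[t-H,t+H],$$
and $\bar p(s):=\eps^{-1}\int_{s-\eps}^s\widetilde p(u)\,du$.

\subsection{Feasible selection of the parameters}

Let $V(s)$ be the mean of the squares of the last $\lfloor\eps^{-1/4}\rfloor$ increments of $\bar p$ with step $\eps^{1/2}$ up to time $s$, divided by $\eps^{1/2}$. Let $\widehat C$ be the mean of the outer products of the last $\lfloor\eps^{-1/16}\rfloor$ increments of $(\bar p,V)$ with step $\eps^{1/8}$ up to time $\tau$, divided by $\eps^{1/8}$. Set
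$$\hat v:=V(\tau),\qquad \hat\beta:=\widehat C_{12}/\widehat C_{11},\qquad \hat\gamma:=\big(\widehat C_{22}-\widehat C_{12}^2/\widehat C_{11}\big)^{1/2},$$
replacing all three by $1$ if $V(\tau)\det\widehat C=0$. By Lemma \ref{pilot},
\begin{equation}\label{pil}
\hat v-\sigma^2(t)=O_P(\eps^{1/8}),\qquad \hat\beta\to\rho\gamma(t)/\sigma(t),\qquad \hat\gamma\to\bar\rho\gamma(t)
\end{equation}
in probability. Any other estimates that use the data up to time $\tau$ and satisfy (\ref{pil}) would serve equally well. Define
\begin{equation}\label{tune}
\hat r:=\hat v^{1/2}\Big(\frac{6\hat\gamma\eps}{J_q}\Big)^{1/3},\qquad h:=\frac{4\hat r^2}{3x\hat\gamma^2},\qquad c_0:=\hat\gamma h\Big(\frac{\mu}{8\hat v}\Big)^{1/2},
\end{equation}
with $\mu$ given below, and
$$w(s):=\frac1h\Big(1+\frac{|s-t|}{h}\Big)^{-3},\qquad c(s):=c_0\Big(1+\frac{|s-t|}{h}\Big).$$

\subsection{The estimator}

For $q<\infty$, let $\psi$ be the positive ground state of $-d^2/dz^2+|z|^q$, with $\int\psi^2=1$. For $q=\infty$, let $\psi(z)=\sqrt{2/\pi}\cos z$ on $[-\pi/2,\pi/2]$. Put $\mu:=2\int(\psi')^2$. We use a bounded version $g$ of the score $-\psi'/\psi$:
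$$g:=\ell\tanh\Big(-\frac{\psi'}{\ell\,\psi}\Big)\quad(q<\infty),\qquad\qquad g'=(1+g^2)\Big(1-\frac{g^2}{\ell^2}\Big),\ \ g(0)=0\quad(q=\infty).$$
For $q=2$ we have $\mu=1$ and $g(z)\to z$. For $q=\infty$ we have $\mu=2$ and $g(z)\to\tan z$ on $(-\pi/2,\pi/2)$.

The filtered price $\widehat p$ and the tracking error $R$ are defined on $I$ by the ordinary differential equation
$$\widehat p\,'(s)=\frac{\hat v}{c(s)}\,g(R(s)),\qquad R(s):=\frac{\widetilde p(s)-\widehat p(s)}{c(s)},\qquad \widehat p(\tau)=\bar p(\tau).$$
The estimator is
\begin{equation}\label{est}
\widehat\sigma^2_\eps(t):=2\hat v\,\frac{\int_I w\,g(R)^2\,ds}{\int_I w\,g'(R)\,ds}\ -\ \hat\beta\int_I w(s)\,\big(\widetilde p(s)-\bar p(t)\big)\,ds .
\end{equation}
The ratio solves a generator moment condition, of the type used in \cite{HS}, for the nearly stationary process $R$. The second term removes the part of the volatility movement that is explained by the price. The gain from leverage was identified in \cite{NF} for ARCH filters.

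\begin{Theorem}\label{UB}
Under the assumptions (A.I)--(A.III), for every $q\in[2,\infty]$, every $x>0$ and every family of noises satisfying (N$_q$),
$$\frac{\widehat\sigma^2_\eps(t)-\sigma^2(t)}{r_\eps(t)}=\frac{2}{3\sqrt x}\,G_\eps+\Theta_\eps,\qquad G_\eps\to{\cal N}(0,1)\ \text{ in law},\qquad |\Theta_\eps|\le\frac x3+o_P(1).$$
Consequently, $\limsup_{\eps\to0}\mathcal R_\eps(\widehat\sigma^2_\eps(t),x)\le1-\Phi(x^{3/2})$.
\end{Theorem}

\begin{Remark}{\sl (Asymptotic Variance)}\rm\par\noindent
One third of the error margin $x\,r_\eps(t)$ covers the worst-case bias. The variance is split equally between sampling error and the movement of the volatility. The weights decay like $|s-t|^{-3}$, whereas the optimal kernel is exponential without noise \cite{FN} and with independent noise \cite{FW}. A pointwise bound on the noise improves the accuracy by the factor $\pi^{1/3}\approx1.46$ over a mean square bound of the same size.
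\end{Remark}

Combining the two theorems gives our main result.

\begin{Corollary}\label{main}
Under the assumptions (A.I)--(A.IV), for every $q\in[2,\infty]$ and $x>0$,
$$\lim_{\eps\to0}\ \inf_T\ \mathcal R_\eps(T,x)=1-\Phi(x^{3/2}),$$
and the estimator (\ref{est}) attains the limit. Further, let $0<\alpha<1/2$, $z_\alpha:=\Phi^{-1}(1-\alpha)$ and $x=z_\alpha^{2/3}$. Then the interval
$$\widehat\sigma^2_\eps(t)\ \pm\ \hat v^{1/2}\big(6z_\alpha^2\,\hat\gamma\,\eps/J_q\big)^{1/3}$$
misses $\sigma^2(t)$ on each side with probability at most $\alpha+o(1)$, uniformly in the noise. If $x_0<x$, no interval with this property has half-length at most $x_0r_\eps(t)$ with probability tending to one uniformly in the noise.
\end{Corollary}

The coverage statement follows from Theorem \ref{UB} and $\hat r/r_\eps(t)\to1$, and does not need (A.IV). The last statement is Theorem \ref{LB} applied to the midpoint of the interval.

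As an illustration, take a daily standard deviation of $1\%$, a half-spread of $0.5$ basis points, and $\bar\rho\gamma=\sigma^2$ in daily units. For $\alpha=2.5\%$, the asymptotic half-length is about $33\%$ of $\sigma^2(t)$, however often the quotes are recorded.

\section{Rate optimality of the Fourier estimator}
\label{fourier}

In this section the grid is $t_j=2\pi j/n$ and $\delta_j(f):=f(t_{j+1})-f(t_j)$. With the Dirichlet and Fej\'er kernels
$$D_N(z):=\frac1{2N+1}\sum_{|k|\le N}e^{{\rm i}kz},\qquad F_M(z):=\sum_{|k|\le M}\Big(1-\frac{|k|}{M+1}\Big)e^{{\rm i}kz},$$
the Fourier estimator studied in \cite{MMT} is
$$\widetilde\sigma^2_{nNM}(t):=\frac1{2\pi}\sum_{i,j=0}^{n-1}F_M(t-t_j)\,D_N(t_j-t_i)\,\delta_i(\widetilde p)\,\delta_j(\widetilde p).$$

\begin{Theorem}\label{FT}
Under the assumptions (A.I)--(A.III) and the conditions $N\asymp\eps^{-4/3}$ and $M\asymp N^{1/2}$,
$$\sup_\eta\big|\widetilde\sigma^2_{nNM}(t)-\sigma^2(t)\big|=O_P(\eps^{1/3}).$$
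The supremum is taken path by path, over all sequences $(\eta(t_j))_j$ that satisfy (\ref{size}) with $q=2$ and $|\eta(0)|,|\eta(2\pi)|\le\eps$.
\end{Theorem}

Since this class contains every noise bounded by $\eps$, the rate is optimal by Theorem \ref{LB}. In particular, allowing the noise to anticipate does not change the minimax rate.

\begin{Remark}\label{iid}{\sl (Noise with fixed variance)}\rm\par\noindent
Theorem 4.1 in the arXiv version of \cite{MMT} states a centered limit law for i.i.d.\ noise with fixed variance $\xi$, when $N\sim c\sqrt n$ and $M\asymp N^{1/2}$. That statement omits a bias. Let $\mathcal B$ be the symmetric bilinear form with $\widetilde\sigma^2_{nNM}(t)=\mathcal B(\widetilde p,\widetilde p)$. Noise increments have variance $2\xi$ and first autocovariance $-\xi$, and $\sum_jF_M(t-t_j)=n$. Hence
$$E\,\mathcal B(\eta,\eta)=\frac{n\xi}{\pi}\big(1-D_N(2\pi/n)\big)+O(1/M)\ \to\ \frac{2\pi}{3}c^2\xi .$$
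Take Gaussian noise. If the estimator were consistent, averaging over $\eta$ and $-\eta$ and using (\ref{pp}) below would give $\mathcal B(\eta,\eta)\to0$ in probability. For Gaussian quadratic forms this implies convergence in mean, a contradiction. None of our proofs relies on that theorem.
\end{Remark}

\section{Conclusions}
\label{concl}

We have found the exact asymptotic accuracy of spot volatility estimation when only the size of a non-anticipative noise is known, together with a feasible estimator and confidence interval that attain it. The constant is governed by a least informative distribution, which determines both the hardest noise and the best filter. The uncorrected Fourier estimator is rate-optimal in this setting. We have not computed its constant, nor the minimax constant for anticipating noise, and the finite-sample behavior of (\ref{est}) remains to be studied.

\section{Appendix A}

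Throughout, $C$ denotes a constant that does not depend on $\eps$ or on the noise. We write $\lesssim$, $\tO$ and $\tO_P$ for bounds that hold up to a factor $C\ell^C$. Note that $\eps=\delta^3$, $H\sim\delta^2\ell$ and $\Delta=O(\delta^{21/4})$. For a density $m$ we write $m(f):=\int fm$.

\subsection*{Proof of Theorem \ref{LB}}

We construct two copies of the model, under equivalent measures, whose spot volatilities at $t$ differ but whose observations coincide.

\medskip\noindent{\em Step 1: construction.}
Put $y=\int_1^{\sigma^2}dv/\gamma(v)$. By It\^o's formula, the model takes the form
\begin{equation}\label{lamp}
dp=S(y)\,dW+b(y)\,ds,\qquad dy=\rho\,dW+\bar\rho\,dB+\nu(y)\,ds,
\end{equation}
where $b,\nu\in C^1$, $S\in C^2$, $S(y)=\sigma$ and $S'(y)=\gamma/(2\sigma)$.

Fix $x_1>x$, $k_0>0$, and a compactly supported Lipschitz function $k:\mathbb R\to[0,1]$ with $k(0)=1$. Fix a density $m_1$ on $[-a,a]$, with its function $g_1$, as in Lemma \ref{ground} iii). Set
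$$\lambda_0:=\frac1{1+a},\qquad\lambda:=\min\{1,\max(\lambda_0,k/k_0)\}.$$
In this proof only, let
$$\omega:=2x_1r_\eps(\tau),\qquad h:=\frac{4r_\eps^2(\tau)}{3x_1\bar\rho^2\gamma^2(\tau)},\qquad k_h(s):=k\Big(\frac{s-t}h\Big),\qquad\lambda_h(s):=\lambda\Big(\frac{s-t}h\Big).$$
These are ${\cal F}_\tau$-measurable, with $\omega$ of exact order $\delta$ and $h$ of exact order $\delta^2$ in probability. Let $\chi$ equal $1$ up to time $t+H$ and decrease linearly to $0$ at $\tau_1:=t+2H$.

With probability tending to one, $k_h$ vanishes outside $I$. Off this ${\cal F}_\tau$-event we make no perturbation. On it, we solve on $[\tau,\tau_1]$, from $X(\tau)=Q(\tau)=0$, the system
\begin{align*}
f&=\frac{\omega}{\gamma(\tau)}\,k_h+\frac{\rho}{\sigma(\tau)}\,\chi\,Q, & \kappa&=\frac{S(y+f)-S(y)}{2\eps\lambda_h},\\
dX&=\kappa\,dW-\kappa^2g_1(X)\,ds, & Q'&=2\eps\big(\lambda_h'X-\lambda_h\kappa^2g_1(X)\big).
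\end{align*}
Then $D:=2\eps\lambda_hX$ satisfies
\begin{equation}\label{D}
dD=\big(S(y+f)-S(y)\big)\,dW+Q'\,ds .
\end{equation}
The second copy of the model will be $(p+D,\,y+f)$.

The coefficients of the system are locally Lipschitz in $(X,Q)$. We stop it at the first time $\zeta\le\tau_1$, if there is one, at which $|Q|=\delta^{3/2}$ or one of $S(y)$, $S(y+f)$ leaves $(\sigma(\tau)/2,2\sigma(\tau))$. Before $\zeta$, $\kappa$ is bounded. By the Dambis--Dubins--Schwarz theorem and pathwise uniqueness, $X(s)=\Xi(\langle X\rangle_s)$, where $\Xi$ is the diffusion of Lemma \ref{conf}. So $X$ stays in $(-a,a)$ and the solution exists up to $\zeta\wedge\tau_1$. We set $D=0$ before $\tau$, keep $D$ constant after $\zeta\wedge\tau_1$, and set $f=0$ outside $[\tau,\tau_1]$.

\medskip\noindent{\em Step 2: size of the perturbation.}
Before $\zeta$ we have $\sup|f|=O_P(\delta)$ and $|D|\le2a\eps$. As $\tau_1-\tau=\tO(\delta^2)$, equation (\ref{D}) gives $\sup|Q|=\tO_P(\delta^2)$. Also $\sup|y-y(\tau)|=\tO_P(\delta)$. Therefore the probability of stopping tends to zero. Taylor's formula then gives, uniformly on $[\tau,\tau_1]$,
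\begin{equation}\label{kap}
\kappa=\kappa_0\Big(\frac{k_h}{\lambda_h}+\tO_P(\delta)\Big),\qquad\kappa_0:=\frac{\omega}{4\eps\sigma(\tau)} .
\end{equation}
Here $\kappa_0$ has exact order $\delta^{-2}$, so $\langle X\rangle_{\tau_1}=O_P(\delta^{-2})$. Similarly,
\begin{equation}\label{gap}
S^2(y(t)+f(t))-S^2(y(t))=\omega\,(1+o_P(1)).
\end{equation}

\medskip\noindent{\em Step 3: the noise.}
Let $\eta(s):=D(\varphi(s))/2$. We claim that (\ref{size}) holds with probability tending to one. For $q=\infty$ this is immediate, since $a<1$.

Let $q<\infty$ and let $J$ have length $\eps$. If $\lambda_h=\lambda_0$ on $J$, then $|D|/(2\eps)\le\lambda_0a<1$ there. Otherwise $k_h>k_0\lambda_0$ somewhere in $J$. In that case (\ref{kap}) shows that $\kappa^2$ is constant on $J$ up to a factor $1+o_P(1)$, and that $\langle X\rangle$ increases over $J$ by an amount of exact order $\delta^{-1}$. Both statements are uniform in $J$. Changing time and using Lemma \ref{conf} ii), we get, uniformly in $J$,
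$$\frac1\eps\int_J|X|^q\,ds=m_1(|z|^q)+o_P(1),\qquad\text{with }m_1(|z|^q)<1 .$$
Over a cell of the grid, $\langle X\rangle$ increases by $O_P(\delta^{5/4})$. The same lemma therefore gives $\sup_s|D(s)-D(\varphi(s))|=o_P(\eps)$. Since $\lambda_h\le1$, the claim follows.

We now set $\eta$ to zero from the first observation time at which continuing would violate (\ref{size}). Then $\eta$ and $-\eta$ satisfy (N$_q$), and the probability of this modification tends to zero.

\medskip\noindent{\em Step 4: the change of measure.}
On $[\tau,\zeta\wedge\tau_1]$ define
$$\theta_1:=\frac{Q'+b(y)-b(y+f)}{S(y+f)},\qquad\theta_2:=\frac{f'+\nu(y)-\nu(y+f)-\rho\,\theta_1}{\bar\rho},$$
and let $\theta=(\theta_1,\theta_2)$ vanish elsewhere. The term $2\eps\lambda_h'X$ in $Q'$ is $O_P(\delta)$, hence negligible in $L^2(ds)$. By (\ref{kap}), the squared $L^2(ds)$ norm of the other term is
$$4\eps^2\kappa_0^2\int\big(k_h^2+\tO_P(\delta)\big)\,g_1^2(X)\,d\langle X\rangle,\qquad\text{where }\eps^2\kappa_0^2=O_P(\delta^2).$$
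By Lemma \ref{conf} i), $\int_\tau^sg_1^2(X)\,d\langle X\rangle=\frac14\cI(m_1)\langle X\rangle_s+o_P(\delta^{-2})$ uniformly in $s$. The total variation of $k_h^2$ is bounded, so integration by parts yields
$$\int(Q')^2ds=\cI(m_1)\,\eps^2\kappa_0^4\,h\int\frac{k^4}{\lambda^2}+o_P(1),\qquad\int_{\{\chi<1\}}(Q')^2ds=o_P(1).$$
Next,
$$\bar\rho\,\theta_2=\frac{\omega}{\gamma(\tau)}k_h'+\rho\,Q'\Big(\frac{\chi}{\sigma(\tau)}-\frac1{S(y+f)}\Big)+\frac{\rho}{\sigma(\tau)}\chi'Q+O_P(\delta).$$
The second term tends to zero in $L^2(ds)$, because the bracket is uniformly $o_P(1)$ where $\chi=1$. So does the third, which is $\tO_P(1)$ on an interval of length $H$. The definitions of $\omega$, $h$ and $r_\eps$ give
$$\frac{\eps^2\kappa_0^4h}{\sigma^2(\tau)}=\frac{3x_1^3}{J_q^2},\qquad\frac{\omega^2}{\bar\rho^2\gamma^2(\tau)h}=3x_1^3 .$$
Therefore, in probability,
$$\int|\theta|^2ds\ \to\ \Sigma:=3x_1^3\Big(\frac{\cI(m_1)}{J_q^2}\int\frac{k^4}{\lambda^2}+\int(k')^2\Big).$$

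Set $\theta$ to zero once $\int|\theta|^2ds$ reaches $\Sigma+1$, which happens with vanishing probability. Let
$$L:=\exp\Big(-\int\theta_1\,dW-\int\theta_2\,dB-\frac12\int|\theta|^2ds\Big),\qquad dP^*:=L\,dP .$$
By Girsanov's theorem, $(W^*,B^*):=(W,B)+\int\theta\,ds$ is a Brownian motion under $P^*$. By the central limit theorem for continuous martingales, $\log L\to{\cal N}(-\Sigma/2,\Sigma)$ in law under $P$.

\medskip\noindent{\em Step 5: conclusion.}
Let $(p^*,y^*)$ solve (\ref{lamp}), driven by $(W^*,B^*)$, from the same initial values as $(p,y)$. Under $P^*$ it is a copy of the model, and we give it the noise $-\eta$.

Consider the event that none of the stopping rules above was used. Its $P$-probability tends to one. On it, $f$ vanishes at $\tau$ and $\tau_1$, and (\ref{D}), the definition of $\theta$ and pathwise uniqueness give $(p^*,y^*)=(p+D,y+f)$. Hence
$$p^*(\varphi(s))-\eta(s)=p(\varphi(s))+\eta(s)\qquad\text{for all }s,$$
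and $T_\eps$ takes the same value in the two copies, using the same randomization.

Let $E$ be the event that $T_\eps-\sigma^2(t)>xr_\eps(t)$ in the first copy, and $E^*$ the event that $T_\eps-\sigma^{*2}(t)<-xr^*_\eps(t)$ in the second. Both $r_\eps(t)$ and $r_\eps^*(t)$ equal $r_\eps(\tau)(1+o_P(1))$. By (\ref{gap}) and $x_1>x$, we get $P(E\cup E^*)\to1$. Thus
$$2\mathcal R_\eps(T_\eps,x)\ge P(E)+P^*(E^*)\ge\int\min(1,L)\,dP-o(1)\ \to\ 2\big(1-\Phi(\sqrt\Sigma/2)\big).$$

Finally, let $k_0\to0$, so that $\int k^4/\lambda^2\to\int k^4$ by dominated convergence. Then let $\cI(m_1)\to J_q^2$ and $x_1\to x$, and take $k(z)=((1+|z|)^{-1}-e)_+/(1-e)$ with $e\to0$. Both $\int k^4$ and $\int(k')^2$ tend to $2/3$, so $\Sigma\to4x^3$. \qed

\subsection*{Proof of Theorem \ref{UB}}

For Steps 1--4 we project $\sigma^2$, $\hat v$ and $\hat\gamma$ on $[1/C,C]$ and $b$ on $[-C,C]$. We redefine $p$ accordingly and leave $\eta$ unchanged. For large $C$, this has no effect outside an event of arbitrarily small limiting probability. The functions $w$ and $c$ are ${\cal F}_\tau$-measurable, and
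$$h\asymp c_0\asymp\delta^2,\qquad c_0\le c(s)\lesssim\delta^2,\qquad|c'|\le C,\qquad\sup_I|\sigma^2-\hat v|=O_P(\delta^{3/8}).$$
Let $m\propto\exp(-2\int_0^zg)$ be the density of Lemma \ref{ground} ii). Put
$$u:=\widetilde p-p,\qquad U:=p-\widehat p,\qquad X:=U/c,\qquad\text{so that }R=X+u/c .$$
Split $I$ into blocks $I_j$ of length $\eps$. Since $q\ge2$,
\begin{equation}\label{u}
E\Big[\frac1\eps\int_{I_j}\frac{u^2}{c^2}\,ds\Big]\le C\,\frac{\eps^2+\Delta}{\delta^4}\le C\delta^{5/4}.
\end{equation}
Whatever the noise, $X$ is a continuous semimartingale. For $F\in C^2$, It\^o's formula gives
\begin{equation}\label{ito}
c^2\,dF(X)=cF'(X)\,dp+\Big[\frac{\sigma^2}2F''(X)-\hat v\,g(R)F'(X)\Big]ds-cc'XF'(X)\,ds .
\end{equation}

\medskip\noindent{\em Step 1: a moment bound.}
If $|X|\ge1+|u|/c$, then $R$ has the sign of $X$ and $|R|\ge1$. Since $g(1)\ge1/C$ and $|g|\le\ell$, it follows that in all cases
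$$Xg(R)\ge|X|/C-C\ell(1+|u|/c).$$
For small $\eps$, the drift of $|U|^3$ therefore satisfies
$$3c|X|\big(\sigma^2+cXb-\hat vXg(R)\big)\le3c|X|\big(C\ell(1+|u|/c)-|X|/C\big)\lesssim c\,(1+u^2/c^2).$$
Also $E|U(\tau)|^3\le C\eps^{3/2}$. By (\ref{u}), $E|U(s)|^3\lesssim\delta^4$ on $I$, so
\begin{equation}\label{mom}
\sup_{s\in I}\big(E|X(s)|^3\big)^{1/3}\lesssim\delta^{-2/3}.
\end{equation}

\medskip\noindent{\em Step 2: averaging.}
Let $f$ be continuous with $\|f\|_\infty\lesssim1$, and put
$$d_j(f):=\Big|\frac1\eps\int_{I_j}f(X)\,ds-m(f)\Big|.$$
Take $F$ from Lemma \ref{poisson}, so that $|F(z)|\lesssim|z|$ and $|F'|+|F''|\lesssim1$. The bracket in (\ref{ito}) then equals
$$\hat v\,\big(f(X)-m(f)\big)+\tO\big(|\sigma^2-\hat v|+|u|/c\big).$$
Integrate (\ref{ito}) over $I_j$ and divide by $\eps$. After integration by parts, the left side has $L^1$ norm $\lesssim\delta^{4-2/3-3}=\delta^{1/3}$, by (\ref{mom}). The integral against $dp$ contributes $\lesssim\delta^{1/2}$, the last term $\lesssim\delta^{4/3}$, and the term $|u|/c$ contributes $\lesssim\delta^{5/8}$. Together with the bound on $\sup_I|\sigma^2-\hat v|$, this shows that
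\begin{equation}\label{dj}
\text{the average of $d_j(f)$ over the blocks is }\tO_P(\delta^{1/3}).
\end{equation}
Now let $k$ be any random function on $I$ whose supremum norm is $\tO_P(\delta^{-2})$ and whose largest oscillation on a block is $\tO_P(\delta^{-5/3})$. Freezing $k$ on each block, we obtain from (\ref{dj})
\begin{equation}\label{avg}
\int_Ik\,\big(f(X)-m(f)\big)\,ds=\tO_P(\delta^{1/3}).
\end{equation}
This applies to $k=w$ and $k=w^2c^2/\delta^2$. It also applies to $k=w\,(\sigma^2-\sigma^2(t))/\delta$, because the largest oscillation of $\sigma^2$ on a block is $\tO_P(\eps^{1/2})$ by L\'evy's modulus of continuity.

\medskip\noindent{\em Step 3: the first-order effect of the noise.}
Let $q'\in[1,2]$ be conjugate to $q$, and let $\|f\|_\infty+\|f'\|_\infty\lesssim1$. We show that
\begin{equation}\label{bias}
\Big|\int_I\frac wc\,f(X)\,u\,ds\Big|\le\frac{2\eps}{3c_0}\,\|f\|_{L^{q'}(m)}+\tO_P(\delta^{7/6}).
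\end{equation}
Write $u=\eta+e$, with $e(s)=p(\varphi(s))-p(s)$. By H\"older's inequality on each block and (\ref{size}), the contribution of $\eta$ is at most
$$\eps^2\sum_j\sup_{I_j}\frac wc\,\Big(\|f\|_{L^{q'}(m)}+d_j(|f|^{q'})^{1/q'}\Big).$$
We have $\int_{\mathbb R}w/c=2/(3c_0)$, and $w/c$ varies by a factor $1+O(\delta)$ on a block. Hence (\ref{dj}) and Jensen's inequality bound this sum by the right side of (\ref{bias}).

For the contribution of $e$, the first incomplete cell of the grid gives $\tO_P(\delta^{-4}\Delta^{3/2})$, which is negligible. On the other cells, replace $X(s)$ by $X(\varphi(s))$. By (\ref{ito}) with $F(z)=z$ and by (\ref{mom}), both $X(s)-X(\varphi(s))$ and $e(s)/c(s)$ have $L^2$ norm $\lesssim\delta^{5/8}$. The replacement thus costs $\tO_P(\delta^{5/4})$. What remains is a sum of martingale differences over the cells, with $L^2$ norm $\lesssim\delta^{-4}\Delta H^{1/2}\lesssim\delta^{9/4}$, and a drift term $\lesssim\delta^{-2}\Delta$. This proves (\ref{bias}).

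\medskip\noindent{\em Step 4: expansion of the ratio.}
Apply (\ref{ito}) with $F(z)=\int_0^zg$, multiply by $2w$ and integrate over $I$. The function $wc^2$ is $O(\delta^2)$ and has a bounded derivative. By integration by parts and (\ref{mom}), the left side and the last term are $\tO_P(\delta^{4/3})$. The drift $b$ contributes $\tO(\delta^2)$. Hence
\begin{equation}\label{key}
\int_Iw\,\big[2\hat v\,g(R)g(X)-\sigma^2g'(X)\big]ds=2\int_Iwc\,g(X)\,\sigma\,dW+o_P(\delta).
\end{equation}
Let $A:=2gg'-g''$. By Taylor's formula,
\begin{align*}
2\hat v\,g(R)^2-\sigma^2(t)g'(R)={}&\big[2\hat v\,g(R)g(X)-\sigma^2g'(X)\big]+\big(\sigma^2-\sigma^2(t)\big)g'(X)\\
&+\hat vA(X)\frac uc+\big(\hat v-\sigma^2(t)\big)g''(X)\frac uc+\tO\Big(\frac{u^2}{c^2}\Big).
\end{align*}
Integrate against $w$. The last two terms give $o_P(\delta)$, by (\ref{bias}) with $f=g''$ and by (\ref{u}). Put $\Lambda:=\hat v\int_I(w/c)A(X)u\,ds$. Using (\ref{key}) and (\ref{avg}), we obtain
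\begin{equation}\label{num}
\int_Iw\big[2\hat vg(R)^2-\sigma^2(t)g'(R)\big]ds=2\int_Iwc\,g(X)\sigma\,dW+m(g')\int_Iw\big(\sigma^2-\sigma^2(t)\big)ds+\Lambda+o_P(\delta).
\end{equation}
Moreover, $\int_Iw\to1$, so (\ref{u}), (\ref{avg}) and Lemma \ref{ground} ii) give $\int_Iwg'(R)\,ds\to\mu$ in probability.

\medskip\noindent{\em Step 5: bias and variance.}
By (\ref{bias}), Lemma \ref{ground} ii) and (\ref{tune}),
$$\frac{|\Lambda|}{\mu}\le\frac{2\hat v\eps}{3c_0}\,\frac{\sqrt{2\mu}}{J_q}+o_P(\delta)=\frac{x\hat r}3+o_P(\delta).$$
Let $M_1:=(2/\mu)\int_Iwc\,g(X)\sigma\,dW$. Since $m(g^2)\to\mu/2$ and $\int_Iw^2c^2\sim2c_0^2/(3h)$, relation (\ref{avg}) gives
$$\langle M_1\rangle=\frac{4\hat vc_0^2}{3\mu h}(1+o_P(1))=\frac{\hat\gamma^2h}6(1+o_P(1)).$$
Define $\bar w(s):=\int_s^{t+H}w$ for $s>t$ and $\bar w(s):=-\int_\tau^sw$ for $s\le t$. Then $\int_I\bar w^2\sim h/6$ and $\int_I|\bar w|=O(h)$. For any continuous semimartingale $Y$, integration by parts gives
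$$\int_Iw\,(Y(s)-Y(t))\,ds=\int_I\bar w\,dY .$$
In particular, every term of (\ref{num}) is $O_P(\delta)$. We also have $\int_Iwu\,ds=o_P(\delta)$ and $\bar p(t)-p(t)=o_P(\delta)$. Dividing (\ref{num}) by $\int_Iwg'(R)\,ds$ therefore yields
$$\widehat\sigma_\eps^2(t)-\sigma^2(t)=M_1+\int_I\bar w\,d(\sigma^2-\hat\beta p)+\frac\Lambda\mu+o_P(\delta).$$
By (\ref{pil}) and continuity, $\sup_I|\rho\gamma-\hat\beta\sigma|\to0$ in probability. So the integral equals $M_2+o_P(\delta)$, where
$$M_2:=\bar\rho\int_I\bar w\,\gamma\,dB,\qquad\langle M_2\rangle=\frac{\hat\gamma^2h}6(1+o_P(1)).$$
The two stochastic integrals are orthogonal and $\hat r$ is ${\cal F}_\tau$-measurable. Thus $(M_1+M_2)/\hat r$ is the terminal value of a continuous local martingale whose quadratic variation tends in probability to $\hat\gamma^2h/(3\hat r^2)=4/(9x)$. It converges in law to ${\cal N}(0,4/(9x))$. As $\hat r/r_\eps(t)\to1$, the expansion follows.

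Each of the two error probabilities is then at most $P(\pm G_\eps>x^{3/2}-o_P(1))$, which tends to $1-\Phi(x^{3/2})$. The family of noises was arbitrary, so the bound holds for the supremum. \qed

\subsection*{Proof of Theorem \ref{FT}}

By stopping and a fixed equivalent change of measure, we may assume that $b=0$ and that $\sigma,\gamma,b_v$ are bounded. We have $N\asymp\delta^{-4}=o(n)$ and $M\asymp\delta^{-2}$. Write
$$\mathcal B(f_1,f_2)=\sum_{i,j}K(t_i,t_j)\delta_i(f_1)\delta_j(f_2),\qquad K(u,s):=\frac{F_M(t-u)+F_M(t-s)}{4\pi}\,D_N(s-u).$$
Let $|z|$ denote distance on the circle, $\bar F(z):=M(1+M|z|)^{-2}$ and $\bar D(z):=(1+N|z|)^{-1}$. The closed forms of the two kernels give, for $i,j\in\{0,1\}$,
\begin{equation}\label{env}
|\partial_u^i\partial_s^jK(u,s)|\le CN^{i+j}\big(\bar F(t-u)+\bar F(t-s)\big)\bar D(s-u).
\end{equation}
The right side changes by at most a constant factor if $u,s$ are replaced by $\varphi(u),\varphi(s)$.

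\medskip\noindent{\em The price term.}
By It\^o's formula, $\mathcal B(p,p)$ equals $(2\pi)^{-1}\int F_M(t-\varphi(s))\sigma^2(s)\,ds$ plus a double It\^o integral. By (\ref{env}), the second moment of the latter is at most $CM/N$. The weights of the former integrate to one, so it differs from $\sigma^2(t)$ in $L^2$ by at most $C\int\bar F(z)|z|^{1/2}dz\le CM^{-1/2}$. Thus, whenever $M\le N\le n/2$,
\begin{equation}\label{pp}
\mathcal B(p,p)-\sigma^2(t)=O_P\big(M^{-1/2}+(M/N)^{1/2}\big).
\end{equation}
Here this is $O_P(\delta)$.

\medskip\noindent{\em The noise term.}
Let $\eta^+:=\eta(t_i)$ on $(t_{i-1},t_i]$. Its mean square on any arc of length $\eps$ is at most $C\eps^2$. Since $\eps M\to0$, we have $\int\bar F(z-u)\eta^+(u)^2du\le C\eps^2$ for every $z$. Summation by parts gives
\begin{equation}\label{sbp}
\sum_iK(t_i,s)\,\delta_i(\eta)=K(0,s)\big(\eta(2\pi)-\eta(0)\big)-\int\partial_uK(u,s)\,\eta^+(u)\,du .
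\end{equation}
Apply this in both variables. By (\ref{env}) and $2|\eta^+(u)\eta^+(s)|\le\eta^+(u)^2+\eta^+(s)^2$, the double integral is at most $C\eps^2N^2\int\bar D$. The boundary terms are at most $C\eps^2MN^{1/2}$, by the Cauchy--Schwarz inequality. Hence
$$|\mathcal B(\eta,\eta)|\le C\eps^2\big(N\log N+MN^{1/2}\big)=o(\delta).$$

\medskip\noindent{\em The cross term.}
By (\ref{sbp}), uniformly in $\eta$,
$$\mathcal B(\eta,p)=O_P(\eps M^{1/2})-\int\eta^+(u)\,\Gamma(u)\,du,\qquad\Gamma(u):=\int\partial_uK(u,\varphi(s))\,dp(s).$$
Put $d_u:=|t-u|+1/M$. If $|s-u|\le d_u/2$, then $\bar F(t-s)\le4\bar F(t-u)$. Otherwise $N\bar D(s-u)\le2/d_u$. It\^o's isometry and (\ref{env}) therefore give
$$\big(E\,\Gamma(u)^2\big)^{1/2}\le C\big(N^{1/2}\bar F(t-u)+M^{1/2}/d_u\big).$$
This bound varies by at most a constant factor on an arc of length $\eps$. Cover the circle by consecutive arcs $J$ of that length. By the Cauchy--Schwarz inequality,
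$$E\sup_\eta\Big|\int\eta^+\Gamma\,du\Big|\le C\eps^{3/2}\sum_J\Big(\int_JE\,\Gamma^2du\Big)^{1/2}\le C\eps\big(N^{1/2}+M^{1/2}\log M\big)=O(\delta).$$
Adding the three terms proves the theorem. \qed

\section{Appendix B}

This Appendix collects the auxiliary results on least informative densities, on the associated diffusions and on the preliminary estimates.

\begin{Lemma}\label{ground}
i) With $s_q:=\|z\|_{L^q(\psi^2)}$, it holds that $J_q=s_q\sqrt{2\mu}$.

\noindent ii) The function $g$ is odd and $C^3$, with $g'>0$, $g(1)\ge1/C$, $|g|\le\ell$ and $|g'|+|g''|+|g'''|\lesssim1$. Let $m$ be the probability density proportional to $\exp(-2\int_0^zg)$, and let $A=2gg'-g''$. As $\eps\to0$,
$$m(g')=2m(g^2)\to\mu,\qquad\|A\|_{L^{q'}(m)}\to\frac{\mu}{s_q}=\frac{\mu\sqrt{2\mu}}{J_q}.$$
iii) There are densities $m_1=\psi_1^2$ with $\|z\|_{L^q(m_1)}<1$ and $\cI(m_1)$ arbitrarily close to $J_q^2$, supported on a bounded interval $[-a,a]$, such that $\psi_1$ is $C^2$ on $[-a,a]$, positive inside, and has simple zeros at $\pm a$. We put $g_1:=-\psi_1'/\psi_1$.
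\end{Lemma}
\Proof The identity $m(g')=2m(g^2)$ follows by integration by parts.

Let $q<\infty$. The ground state is even and minimizes $\int(\psi')^2+\int|z|^q\psi^2$ under $\int\psi^2=1$. The minimum is the eigenvalue $E_0=\mu/2+s_q^q$. Take a density $m_0$ with $q$-th moment at most one and dilate it by $s_q$. Minimality gives $E_0\le\cI(m_0)/(4s_q^2)+s_q^q$, that is, $\cI(m_0)\ge2\mu s_q^2$. Equality holds for the rescaled density $\psi^2$, which proves i).

The score $\Psi:=-\psi'/\psi$ satisfies $\Psi'=\Psi^2+E_0-|z|^q$. Hence
$$2\Psi\Psi'-\Psi''=q|z|^{q-1}\,{\rm sgn}\,z,\qquad(\psi^2\Psi')'=-q|z|^{q-1}\,{\rm sgn}(z)\,\psi^2 .$$
The function $\psi^2\Psi'=(\psi')^2+(E_0-|z|^q)\psi^2$ is integrable, with integral $\mu$. It follows that
$$\psi^2(z)\Psi'(z)=\int_{|z|}^\infty q\,y^{q-1}\psi^2(y)\,dy>0 .$$
Integrating gives $\mu=qs_q^q$, so the $L^{q'}(\psi^2)$ norm of $2\Psi\Psi'-\Psi''$ is $qs_q^{q-1}=\mu/s_q$.

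As $\Psi$ is increasing, $\psi^2(y)/\psi^2(z)\le e^{-2\Psi(1)(y-z)}$ for $y\ge z\ge1$. The last display then shows that $\Psi'$ grows at most polynomially, and hence so do $\Psi,\Psi'',\Psi'''$. Also $\Psi^2\ge|z|^q-E_0$, so $|\Psi|\ge|z|-C$. The first three derivatives of $g=\ell\tanh(\Psi/\ell)$ are therefore bounded by $C(1+|z|)^Ce^{-2|z|/\ell}\lesssim1$. Further, $g(1)\ge\tanh\Psi(1)$ for $\ell\ge1$, so $m(z)\le Ce^{-|z|/C}$. Since $g$ and its derivatives converge pointwise to those of $\Psi$, the limits in ii) follow by dominated convergence.

For iii), multiply $\psi$ by $\cos(\pi z/2a)$ on $[-a,a]$ and normalize. As $a\to\infty$, the Fisher information and the $q$-th moment converge to those of $\psi^2$. Then rescale so that the $q$-th moment is slightly below one.

Now let $q=\infty$, so that $s_q=\pi/2$ and $\mu=2$. Part i) is Wirtinger's inequality, and iii) is obtained by rescaling $\psi$. Write $g'=P_\ell(g)$, with $P_\ell(y)=(1+y^2)(1-y^2/\ell^2)$. The bounds on $g$ and its derivatives follow from this equation. As $\ell$ increases, $g$ increases to $\tan$ on $[0,\pi/2)$ and to infinity on $[\pi/2,\infty)$. By monotone convergence, $Z:=\int\exp(-2\int_0^zg)\,dz\to\pi/2$ and, substituting $y=g(z)$,
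$$Z\,m(g')=\int_{-\ell}^\ell\exp\Big(-\int_0^y\frac{2v\,dv}{P_\ell(v)}\Big)dy\ \to\ \int_{\mathbb R}\frac{dy}{1+y^2}=\pi .$$
Finally, $P_\ell'(y)\le2y$ on $[0,\ell]$, so $A\ge0$ on $[0,\infty)$. As $A$ is odd and $Am=-(mg')'$, we get $m(|A|)=2m(0)g'(0)=2/Z\to4/\pi$. \qed

\begin{Lemma}\label{poisson}
For bounded continuous $f$, there is $F\in C^2$ with $F(0)=0$ and $\frac12F''-gF'=f-m(f)$, such that $\|F'\|_\infty\le C\|f\|_\infty$ and $\|F''\|_\infty\le C\ell\|f\|_\infty$.
\end{Lemma}
\Proof Take $F'(z)=-2m(z)^{-1}\int_z^\infty(f-m(f))\,m$. On $[0,\infty)$ the density $m$ is decreasing, and beyond $1$ it decays at an exponential rate at least $2g(1)$. Hence $\int_z^\infty m\le Cm(z)$ for $z\ge0$. For $z<0$, use the integral over $(-\infty,z]$ instead. The bound on $F''$ follows from the equation. \qed

\begin{Lemma}\label{conf}
Let $m_1,g_1$ be as in Lemma \ref{ground} iii), and let $d\Xi=d\widetilde W-g_1(\Xi)\,du$, $\Xi(0)=0$, for a Brownian motion $\widetilde W$. Then $\Xi$ never leaves $(-a,a)$, and:

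\noindent i) as $U\to\infty$, almost surely, $\sup_{u\le U}\big|\int_0^ug_1^2(\Xi)\,dv-\frac14\cI(m_1)u\big|=o(U)$;

\noindent ii) for $q<\infty$, with suprema over $0\le u\le u'\le\delta^{-3}$,
$$\sup_{u'-u\le\delta^{-5/4}}\Big|\int_u^{u'}\big(|\Xi|^q-m_1(|z|^q)\big)dv\Big|=o_P(\delta^{-1}),\qquad\sup_{u'-u\le\delta}|\Xi(u')-\Xi(u)|=o_P(1).$$
\end{Lemma}
\Proof The scale density $1/m_1$ is not integrable at $\pm a$, and the speed measure is proportional to $m_1$. So the boundary is inaccessible and $\Xi$ is ergodic with invariant density $m_1$. Since $m_1(g_1^2)=\cI(m_1)/4$, part i) is the ergodic theorem for one-dimensional diffusions.

For ii), let $F'(z)=2m_1(z)^{-1}\int_{-a}^z(|y|^q-m_1(|\cdot|^q))\,m_1(y)\,dy$. This function is bounded, because the integral vanishes to third order at $\pm a$. By It\^o's formula, the first integral in ii) equals $O(1)-\int_u^{u'}F'(\Xi)\,d\widetilde W$. The exponential martingale inequality and a union bound over blocks of length $\delta^{-5/4}$ show that this is $O_P(\delta^{-3/4})$ uniformly.

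For the second claim, fix a small $e>0$. A displacement of $\Xi$ of size $3e$ includes a passage of length $e$ inside $[-a+e,a-e]$, where the drift is bounded. To complete this passage in time $\delta$, the process $\widetilde W$ must move by at least $e/2$ once $\delta$ is small. By a union bound, the probability that this happens before time $\delta^{-3}$ tends to zero. \qed

\begin{Lemma}\label{pilot}
Under the assumptions (A.I)--(A.III), relations (\ref{pil}) hold for every family of noises satisfying (N$_q$).
\end{Lemma}
\Proof By stopping, we may assume that $\sigma,\gamma,b,b_v$ are bounded. By (\ref{size}), $\bar p(s)-p(s)$ has $L^4$ norm at most $C\eps^{1/2}$. Replacing $\bar p$ by $p$ in $V(s)$ therefore costs $O(\eps^{1/4})$ in $L^2$. The resulting realized variance uses about $\eps^{-1/4}$ returns in a window of length about $\eps^{1/4}$. Its sampling error and the variation of $\sigma^2$ over the window are both $O(\eps^{1/8})$ in $L^2$. Hence $V(s)-\sigma^2(s)=O(\eps^{1/8})$ in $L^2$, uniformly for $s$ near $t$. This gives the claim on $\hat v$.

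The increments of $(p,\sigma^2)$ with step $\eps^{1/8}$ have $L^2$ norm $O(\eps^{1/16})$. So replacing $(\bar p,V)$ by $(p,\sigma^2)$ in $\widehat C$ costs $O(\eps^{1/16})$ in $L^1$. By It\^o's formula, the resulting matrix differs by $O_P(\eps^{1/32})$ from the average of the spot covariance matrix of $(p,\sigma^2)$ over a window shrinking to $t$. By continuity,
$$\widehat C\to\begin{pmatrix}\sigma^2(t)&\rho\sigma(t)\gamma(t)\\ \rho\sigma(t)\gamma(t)&\gamma^2(t)\end{pmatrix}$$
in probability, and the claims on $\hat\beta$ and $\hat\gamma$ follow. \qed

\end{document}
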